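# Support Match by Contagion: When Bottlenecks Learn Optimal Representations for Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation is optimal for domain generalization under covariate shift when it retains the Bayes prediction and has the same support in every domain. Self-supervised methods replace the support constraint by a bottleneck penalty of finite weight. For every augmenter on finite spaces, we determine, up to two endpoints, the weights at which all minimizers of the information bottleneck are *exactly* optimal for *all* input distributions. These weights form an interval. Its lower end is the threshold of a contagion process on the inputs, and its upper end is a strong data processing constant. Augmentations need not be domain-agnostic, because a chain of partial overlaps is enough. The number of source labels needed is then doubly exponential in the length of the chain, and we find the sharp rate. As the weight vanishes, the source predictor becomes a nearest-neighbor rule.

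## 1 Introduction

A predictor trained on one domain can fail on another, and a good representation should prevent this. Ruan, Dubois and Maddison (2022) characterized the representations that do so optimally: they must be discriminative, and their support must not depend on the domain. They also showed that no labels are needed to learn one. It suffices to maximize information about a *domain-agnostic* augmentation, subject to the support constraint.

Two things separate this result from its use. First, being domain-agnostic requires every input to have, in every domain, a counterpart with an identical augmentation distribution. Yet in their experiments an augmenter that stays within the domain 90% of the time works well. Second, the constraint is never imposed. It is replaced by a penalty with a finite weight $\lambda$, which one would expect to enforce it only approximately.

We ask when the *penalized* objective is exactly optimal. The answer comes from a rule governing which inputs share a value of the representation. Suppose that, with probability greater than $1-\lambda$, an augmentation of $x$ could also have come from an input already mapped to $z$. Then every minimizer maps $x$ to $z$ with positive probability. This enlarges the set of augmentations associated with $z$, which recruits further inputs. Supports match for all input distributions if this contagion reaches every domain, and fail to match for some if it stalls.

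Specifically, we:

- characterize the weights at which the information bottleneck is optimal, for an arbitrary augmenter (Theorem 1);
- give a sharp, doubly exponential bound on the number of source labels required (Theorem 2);
- compute the limiting risk as the weight vanishes (Theorem 3);
- solve the same problem for the domain bottleneck with two domains, and show that neither bottleneck dominates the other (Theorem 4 and Section 6).

## 2 Background: idealized domain generalization and bottlenecks

All spaces are finite and logarithms are natural. Each domain $d$ has a distribution over inputs and labels $(X,Y)$ with input support $\mathcal X_d$, and these supports cover $\mathcal X$. An encoder $p(z\mid x)$ maps inputs to a set $\mathcal Z$ with $|\mathcal Z|\ge|\mathcal X|$. Its *idealized domain generalization (IDG) risk* is
$$
\mathrm R_{\rm IDG}(Z)=\mathbb E_{D_s,D_t}\Big[\sup_{h\in\mathcal H^*_{D_s}}\mathrm R^{D_t}_h\Big].
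$$
Here $\mathrm R^d_h$ is the risk on domain $d$ of a predictor $h$ from $Z$, and $\mathcal H^*_d$ is the set of its minimizers. The source–target pair $(D_s,D_t)$ has full support.

We keep the assumptions of Ruan et al. (2022). The loss admits an optimal prediction for every label distribution, and the Bayes risk is finite. Each input $x$ has a unique optimal prediction $f(x)$, which is the same in all domains containing $x$. We call the level sets of $f$ *classes*. There are at least two classes, and every $\mathcal X_d$ meets every class.

A *code* is a value $z$ of positive probability. Write $r_z$ for the law of $X$ given $Z=z$, and $S_z$ for the support of $r_z$. A code is *pure* if $S_z$ lies in one class.

**Fact** (Ruan et al., 2022, Theorem 1 and Lemma 2). *The least IDG risk is the Bayes risk. An encoder attains it if and only if every code is pure and every $S_z$ meets every $\mathcal X_d$.*

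Such an encoder is *optimal for IDG*. An *augmenter* draws $A\in\mathcal A$ from a distribution $W_x$ given $X=x$, independently of $Z$. It is *Bayes-preserving* if $W_x=W_{x'}$ implies $f(x)=f(x')$. It is *domain-agnostic* if $\{W_x:x\in\mathcal X_d\}$ does not depend on $d$.

We mainly study the objective of Ruan et al. with the mutual information bottleneck,
$$
\mathcal L_\lambda(Z)=-I(A;Z)+\lambda\, I(Z;X),\qquad\lambda>0. \tag{1}
$$
It uses neither labels nor domain labels. It depends only on $W$ and on the pooled input distribution $p$. Their domain and entropy bottlenecks are treated in Section 4.3.

## 3 Optimal representations from a finite penalty

Proofs are in Appendices A and B.

### 3.1 Defining safe weights and contagion

Fix the classes, the supports $\mathcal X_d$ and an arbitrary augmenter $W$. Every full-support $p$ is the pooled input distribution of some problem with these classes and supports. The guarantee of Ruan et al. for the constrained objective holds for all such $p$, and we ask the same of the penalty.

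**Definition 1.** A weight $\lambda$ is *safe* if, for every full-support $p$, every minimizer of the objective is optimal for IDG.

By data processing, a constant encoder minimizes (1) whenever $\lambda\ge1$. So only weights below $1$ can be safe. In particular, the range $\lambda>1$ indicated by Ruan et al. (2022, Appendix C.1) cannot apply with the weight placed as in (1).

For $S\subseteq\mathcal X$, let $N(S)=\bigcup_{x\in S}\operatorname{supp}W_x$ be the set of augmentations that $S$ can produce.

**Definition 2.** The *novelty* of $x$ given $S$ is $\nu(x\mid S)=W_x(\mathcal A\setminus N(S))$. The *contagion at level $\theta\ge0$* from $x_0$ is the increasing sequence
$$
C_0=\{x_0\},\qquad C_{j+1}=\{x:\nu(x\mid C_j)\le\theta\}.
$$
The *contagion threshold* $\lambda_-$ is the least level at which the contagion from every input eventually meets every domain.

Equivalently,
$$
\lambda_-=\max_{S}\ \min_{x\notin S}\ \nu(x\mid S), \tag{2}
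$$
where $S$ ranges over nonempty sets that miss some $\mathcal X_d$, and an empty maximum is $0$. A greedy algorithm computes $\lambda_-$ in polynomial time (Appendix A.2).

The second threshold measures how well augmentations separate classes. For $X\sim r$, the strong data processing constant is
$$
\eta(r)=\sup\frac{I(U;A)}{I(U;X)}.
$$
The supremum is over finite $U$ such that $U-X-A$ is a Markov chain and $I(U;X)>0$. We set
$$
\lambda_+=\inf\{\eta(r):\ \operatorname{supp}r\text{ meets at least two classes}\}\in[0,1].
$$

### 3.2 Characterizing safe weights

Suppose we move a small mass $\varepsilon$ of an input $x\notin S_z$ to the code $z$. To leading order, $I(Z;X)$ falls by $\varepsilon\log(1/\varepsilon)$, while $I(A;Z)$ falls by $\nu(x\mid S_z)\,\varepsilon\log(1/\varepsilon)$. The input distribution affects only terms of order $\varepsilon$. The move therefore pays off whenever the novelty is below $\lambda$. This gives the first half of the next statement, and the second half is its converse.

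**Proposition 1** (Supports of codes). *Let $Z$ minimize (1) for a full-support $p$.*

1. *For every code $z$ and every $x\notin S_z$, we have $\nu(x\mid S_z)\ge\lambda$.*
2. *If a set $S$ satisfies $\nu(x\mid S)\ge\nu>\lambda$ for all $x\notin S$, then*
$$
\Pr(S_Z\not\subseteq S)\le e^{\lambda/(\nu-\lambda)}\,p(\mathcal X\setminus S).
$$

**Theorem 1** (Safe weights). *For the objective (1) and any augmenter, $\lambda$ is safe if $\lambda_-<\lambda<\lambda_+$. It is not safe if $\lambda<\lambda_-$ or $\lambda>\lambda_+$.*

We call $(\lambda_-,\lambda_+)$ the *window*. Inside it, every source risk minimizer attains the Bayes risk on every target. Below it, some input distribution makes every minimizer violate support match. Above it, some input distribution makes every minimizer mix classes.

The upper end often has a closed form. Call an augmentation *ambiguous* if inputs of two different classes can produce it, and let
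$$
u=\min_x W_x(\text{unambiguous augmentations}).
$$
Let $\lambda_\times$ be the least level at which the contagion from some input leaves its class.

**Proposition 2.** *We have $u\le\lambda_+\le\lambda_\times$. All three are equal in each of the following cases:*

1. *Every input can produce every ambiguous augmentation.*
2. *There are two classes, and each is covered by the level-$u$ contagion from one of its inputs.*

The first case describes captions that are either specific to a class or generic. When nothing is ambiguous, only connectivity matters. Join two inputs by an edge if they can produce a common augmentation.

**Corollary 1.** *If no augmentation is ambiguous, a safe weight exists if and only if every connected component of this graph meets every domain.*

In general $\lambda_+$ is not a contagion threshold. Take three inputs in three classes, and let each emit one of the two pairs of inputs containing it, uniformly. Then $\lambda_\times=1/2$. Under uniform $p$, however, an encoder with pure codes has objective $\lambda\log3-\log(3/2)$. It loses to a constant once $\lambda\ge0.37$, so $\lambda_+\le0.37$ by Lemma 1.

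## 4 Learning with bottlenecks

### 4.1 Finitely many source labels

A code may reach the source domain with very small probability. To quantify this, take $Y=f(X)$ and the 0-1 loss. The learner sees $n$ independent pairs $(Z,Y)$ from a source $s$. Let $\mathrm R_n(s,t)$ be the expected error, on a target $t$, of the worst empirical risk minimizer.

Our extremal example is the *chain* with parameters $\theta\in[1/2,1)$ and $T\ge2$:

- The inputs are the pairs $(y,i)$ with class $y\in\{0,1\}$ and position $1\le i\le2T$.
- The two domains are $\{i\le T\}$ and $\{i>T\}$.
- The input $(y,i)$ emits each of $(y,i\pm\frac12)$ with probability $1-\theta$, and otherwise emits $(y,i)$.

A neighbor of an interval has novelty $\theta$, and every other outside input has novelty $1$. The window is therefore $(\theta,1)$, and the level-$\theta$ contagion needs up to $T$ rounds to meet both domains.

**Theorem 2** (Label complexity). *Let $\lambda_-\le\theta<\lambda<\lambda_+$, and set*
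$$
\rho=\frac{1-\theta}{\lambda-\theta}>1.
$$

1. *Suppose every level-$\theta$ contagion meets all domains within $T$ rounds. Let $\beta$ and $w$ be the smallest positive values of $p(x,d)$ and $W_x(a)$. Then every minimizer of (1) satisfies*
$$
\mathrm R_n(s,t)\le\frac{|\mathcal Z|}{n\beta^2}\,(\beta w)^{-\rho^T/(1-\lambda)}.
$$
2. *Consider the chain with uniform $p$ and $|\mathcal Z|=|\mathcal X|$. Fix $\theta$, $\lambda$ and $\sigma\in(0,1)$, and let $n=\lceil\exp(\rho^{\sigma T})\rceil$. For any choice of minimizers and $s\ne t$,*
$$
\lim_{T\to\infty}\mathrm R_n(s,t)=1-\sigma.
$$

Both the double exponential and its base $\rho$ are thus unavoidable for $\theta\ge1/2$. On the chain the IDG risk is zero, but the error falls only linearly in $\log\log n$. IDG risk does not distinguish between weights in the window, whereas larger weights give a smaller $\rho$.

### 4.2 Augmenters without zeros

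If every input can produce every augmentation, then $\lambda_+=\lambda_\times=0$ and no weight is safe, even for a domain-agnostic augmenter. Two results address this case. The first shows that the guarantee of Theorem 1 survives small noise.

**Proposition 3** (Stability). *Fix a problem with the 0-1 loss and a weight in the window of $W$. If $W^{(k)}\to W$ and $Z_k$ minimizes (1) for $W^{(k)}$, then $\mathrm R_{\rm IDG}(Z_k)$ tends to the Bayes risk.*

The second describes small weights. For an input $x$ and a source $s$, let
$$
\Delta_s(x)=\min_{x'\in\mathcal X_s}\mathrm{KL}(W_{x'}\,\|\,W_x).
$$
Assume that whenever this is finite, all minimizers $x'$ have the same Bayes prediction. Denote that prediction by $g_s(x)$.

**Theorem 3** (Nearest-neighbor limit). *Fix a problem with the 0-1 loss, and let $Z_\lambda$ be any minimizers of (1). If all $\Delta_s(x)$ are finite, then*
$$
\lim_{\lambda\downarrow0}\mathrm R_{\rm IDG}(Z_\lambda)=\Pr\big(Y\ne g_{D_s}(X)\big),
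$$
*where $(X,Y)$ is drawn from $D_t$. In general, $\mathrm R_{\rm IDG}(Z_\lambda)$ tends to the Bayes risk if and only if $\Delta_s(x)<\infty$ and $g_s(x)=f(x)$ for all $s$ and $x$.*

Domain-agnostic, Bayes-preserving augmenters give the special case in which every nearest neighbor is at distance zero. Theorem 3 shows that any finite distance will do, provided the neighbor has the right class.

### 4.3 Domain and entropy bottlenecks

Ruan et al. (2022) also propose the objective $-I(A;Z)+\lambda I(Z;D)$, which their CAD loss approximates. For disjoint domains, define
$$
\lambda^D_-=\max_{x,d}\ \min_{x'\in\mathcal X_d}\nu(x'\mid\{x\}),\qquad
\lambda^D_+=\min_{x,S}\ \nu(x\mid S).
$$
In the second minimum, $S$ has at most one input per domain, and each of its inputs differs from $x$ in both class and domain.

**Theorem 4** (Domain bottleneck). *Suppose the domains are disjoint and $W$ is Bayes-preserving. For the domain bottleneck, $\lambda$ is safe if $\lambda^D_-<\lambda<\lambda^D_+$. With two domains, $\lambda$ is not safe if $\lambda<\lambda^D_-$ or $\lambda>\lambda^D_+$.*

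With two domains, this bottleneck therefore performs just one round of contagion. In exchange, it tolerates overlap between classes within a domain.

The entropy bottleneck is (1) restricted to deterministic encoders. This restriction can destroy the window.

**Proposition 4.** *On the chain, no weight is safe for the entropy bottleneck.*

## 5 Related work

**Transfer through augmentations.** Ruan et al. (2022, Proposition 2) give a sufficient condition on the augmenter for the constrained objective, and note that they have no necessary one. Shen et al. (2022) analyze contrastive transfer on stochastic block models. HaoChen et al. (2022) treat general graphs. They bound the target error of a particular linear head, assuming among other things that same-class connections across domains exceed different-class ones by a constant factor. For label propagation, Cai et al. (2021) need the former to also exceed the connections between classes within a domain. Zhang et al. (2025) use connectivity of augmentation overlaps without domain shift. These works study other objectives, so our theorems do not imply theirs. Our conditions are necessary as well as sufficient, with no gap in constants, and they give zero excess risk for every source risk minimizer.

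**Bottlenecks under shift.** Federici et al. (2021) compare the information bottleneck with other criteria under distribution shift. Lyou et al. (2026) build a text-anchored bottleneck for domain generalization. We know of no earlier characterization of the augmenters for which such an objective matches supports.

**Structure of the information bottleneck.** The objective (1) and its stationarity equation are due to Tishby et al. (1999). Writing it as an average over posteriors goes back to Witsenhausen and Wyner (1975). The constant $\eta$ comes from Ahlswede and Gács (1976), in the form given by Anantharam et al. (2013). Wu et al. (2019) use it to decide when the constant encoder is optimal. Kolchinsky et al. (2019) study deterministic channels, and Agmon (2023) studies bifurcations. Benger et al. (2023) and Tang and Chen (2026) study how many codes are needed. For two inputs, our novelties are the endpoint values of Tang and Chen's curvature ratio. Proposition 1 concerns a different question: which inputs a code contains.

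**Threshold processes.** Definition 2 is a process in the style of Granovetter (1978), and the blocking sets in (2) play the role of the cohesive sets of Morris (2000). That otherwise impossible outputs carry unbounded information per unit of input mass is familiar from capacity per unit cost (Verdú, 1990).

## 6 Examples

The windows below follow by evaluating the novelties in Theorem 1, Proposition 2 and Theorem 4. Each example has two disjoint domains.

| Augmenter | Window for $I(Z;X)$ | Window for $I(Z;D)$ |
|---|---|---|
| Approximately domain-agnostic | $(0,1)$ | $(0,1)$ |
| Class name or domain name | $(1-\alpha,\alpha)$ | $(1-\alpha,1)$ |
| Chain | $(\theta,1)$ | empty |

**Why do approximately domain-agnostic augmentations work?** Resample an input within its class with probability $\varepsilon$, and within its class and domain otherwise. Ruan et al. (2022, Figure 3c) observe success at $\varepsilon=0.1$ and failure at $\varepsilon=0$. For every $\varepsilon>0$, novelties are $0$ within a class and $1$ between classes, so the population objectives are exactly optimal for all $\lambda\in(0,1)$. At $\varepsilon=0$, both lower thresholds jump to $1$.

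**What if captions mention the domain?** Take two classes and one input for each class and domain. A caption names the class with probability $\alpha\in(0,1)$, and otherwise names the domain. The window of (1) is nonempty exactly when $\alpha>1/2$. The domain bottleneck has a nonempty window for every $\alpha$.

**Is the domain bottleneck always preferable?** No. On the chain, $\lambda^D_-=\lambda^D_+=1$. Of the three bottlenecks, only (1) has a nonempty window there.

## 7 Conclusion

A finite information penalty can enforce support match exactly. A contagion process determines when it does so for all input distributions, and the number of rounds controls how many labels the learner needs.

Some limits remain. We studied global minimizers of exact mutual informations on finite spaces, rather than trained variational surrogates. We did not classify the endpoints of the windows. The constant $\lambda_+$ is explicit in the cases of Proposition 2, but is given by a variational formula in general. For the domain bottleneck with three or more domains, we proved sufficiency only.

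## A Preliminaries

### A.1 Notation

We treat two bottlenecks together. Let $V=v(X)$ be either $X$ or, for disjoint domains, the domain of $X$. The objective is $-I(A;Z)+\lambda I(Z;V)$. Write $H_2$ for the binary entropy, and recall that $H_2(m)\le m(1+\log(1/m))$.

For a nonnegative vector $m$ with sum $|m|$, let
$$
G(m)=|m|\log|m|-\sum_i m_i\log m_i .
$$
This function is nonnegative, homogeneous of degree one and concave. Hence it is superadditive and nondecreasing in each coordinate.

For a measure $\mu$ on $\mathcal X$, let $\mu W=\sum_x\mu(x)W_x$, and let $v_\#\mu$ be the image of $\mu$ under $v$. Put $\mu_z=p(z)r_z$ and $q_z=r_zW$. The objective equals
$$
\sum_z\Phi(\mu_z)-\Phi(p),\qquad\text{where }\ \Phi(\mu)=G(\mu W)-\lambda G(v_\#\mu). \tag{3}
$$
Encoders correspond to decompositions $p=\sum_z\mu_z$. We use two standard consequences.

**Cardinality.** With the posteriors $r_z$ fixed, minimizing (3) over their weights is a bounded linear program with $|\mathcal X|$ equality constraints. It has a solution with at most $|\mathcal X|$ nonzero weights. So a minimizer over $\mathcal Z$ is also a minimizer over all finite alphabets.

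**Continuity.** The set of encoders is compact, and the objective is jointly continuous in $p$, $W$ and the encoder. So minimizers exist. When $(p,W)$ converges, every limit point of minimizers is a minimizer of the limiting problem.

### A.2 The contagion threshold

Novelty is nonincreasing in $S$. Let $\theta^*$ be the right side of (2), attained at $S^*$. The case in which no nonempty set misses a domain is trivial.

At a level $\theta\ge\theta^*$, every $C_j$ that misses a domain grows strictly. At a level $\theta<\theta^*$, a contagion started in $S^*$ never leaves $S^*$. This proves (2).

To compute $\theta^*$, start from each input in turn. Repeatedly add an outside input of least novelty, until all domains are met. Every novelty used is at most $\theta^*$. A run started in $S^*$ uses a novelty of at least $\theta^*$ when it first leaves $S^*$. The largest novelty used over all runs is therefore $\theta^*$.

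## B Proofs

### B.1 Lemmas for general bottlenecks

In Lemmas 1–3, $z$ is a code of a minimizer, and $p$ need not have full support.

**Lemma 1** (Splitting). *If $X\sim r_z$ and $U-X-A$ is a Markov chain with $U$ finite, then $I(U;A)\le\lambda I(U;V)\le\lambda H(U)$.*

*Proof.* Output $(z,U)$ whenever the encoder outputs $z$. This changes the objective by $p(z)\,(\lambda I(U;V)-I(U;A))$. By the cardinality remark, the change cannot be negative. ∎

**Lemma 2** (Closure). *If $p(x)>0$ and $v(x)\notin v(S_z)$, then $\nu(x\mid S_z)\ge\lambda$.*

*Proof.* Choose $z'$ with $\mu_{z'}(x)>0$. Necessarily $z'\ne z$. Move mass $\varepsilon$ of $x$ from $z'$ to $z$.

All coordinates and total masses that change in $\Phi(\mu_{z'})$ are positive, so this term changes by $O(\varepsilon)$.

In $\mu_zW$, each coordinate $a\notin N(S_z)$ rises from $0$ to $\varepsilon W_x(a)$. Together they contribute $\nu(x\mid S_z)\,\varepsilon\log(1/\varepsilon)+O(\varepsilon)$ to $G$. In $v_\#\mu_z$, the coordinate $v(x)$ rises from $0$ to $\varepsilon$ and contributes $\varepsilon\log(1/\varepsilon)$. All other changes are $O(\varepsilon)$. The total change in (3) is
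$$
\big(\nu(x\mid S_z)-\lambda\big)\,\varepsilon\log(1/\varepsilon)+O(\varepsilon).
$$
It must be nonnegative for all small $\varepsilon>0$, which gives the claim. ∎

**Lemma 3** (Gap). *Suppose $\nu(x\mid S)\ge\nu>\lambda$ for all $x\in S_z\setminus S$. Then $m=r_z(\mathcal X\setminus S)$ is either $0$ or at least $e^{-\lambda/(\nu-\lambda)}$.*

*Proof.* Suppose $m>0$. Let $X\sim r_z$ and $U=\mathbf 1[X\notin S]$. The event $A\notin N(S)$ has probability at least $\nu m$ and forces $U=1$. On this event, $\mathrm{KL}(p_{U\mid A}\|p_U)=\log(1/m)$. By Lemma 1,
$$
\nu m\log(1/m)\le I(U;A)\le\lambda H_2(m)\le\lambda m\,(1+\log(1/m)).
$$
Hence $\log(1/m)\le\lambda/(\nu-\lambda)$. ∎

**Lemma 4** (Perturbation). *Let $x,x'\in\operatorname{supp}r$. Suppose every minimizer for the input law $r$ has a code whose support contains both. Then the same holds for every $p$ close enough to $r$.*

*Proof.* Otherwise there are $p_k\to r$ with minimizers satisfying $p_k(z\mid x)\,p_k(z\mid x')=0$ for all $z$. A limit point is a minimizer for $r$ with the same property, a contradiction. ∎

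**Lemma 5** (Separation). *Let $X\sim r$. Suppose every $x\in\operatorname{supp}r$ has novelty at least $c$ given $\{x'\in\operatorname{supp}r:f(x')\ne f(x)\}$. Then $I(f(X);A)\ge c\,H(f(X))$.*

*Proof.* Put $U=f(X)$. Let $B$ be the set of augmentations that can be produced by two inputs of $\operatorname{supp}r$ from different classes. Then $W_x(B)\le1-c$ on $\operatorname{supp}r$, and $A$ determines $U$ outside $B$. By superadditivity, monotonicity and homogeneity of $G$,
$$
H(U\mid A)=\sum_{a\in B}G\big(\Pr(U=\cdot\,,A=a)\big)\le G\big(\Pr(U=\cdot\,,A\in B)\big)\le(1-c)H(U).\qquad∎
$$

### B.2 Proof of Theorem 1 and its companions

Here $V=X$.

*Proof of Proposition 1.* Part 1 is Lemma 2. Part 2 follows from Lemma 3 and Markov's inequality, since $\mathbb E\,r_Z(\mathcal X\setminus S)=p(\mathcal X\setminus S)$. ∎

*Proof of Theorem 1.* **Sufficiency.** Let $\lambda_-<\lambda<\lambda_+$, and let $z$ be a code of a minimizer. If $S_z$ missed a domain, (2) would give $x\notin S_z$ with $\nu(x\mid S_z)\le\lambda_-<\lambda$. This contradicts Lemma 2. If $z$ were impure, Lemma 1 would give $\lambda_+\le\eta(r_z)\le\lambda$, again a contradiction. By the Fact, the encoder is optimal for IDG.

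**Necessity of the lower bound.** Let $\lambda<\lambda_-$, and let $S$ attain (2). Take any full-support $p$ with
$$
p(\mathcal X\setminus S)<e^{-\lambda/(\lambda_--\lambda)}.
$$
By Proposition 1, every minimizer has a code with $S_z\subseteq S$. This code misses a domain.

**Necessity of the upper bound.** Let $\lambda>\lambda_+$. Choose $r$ with $\eta(r)<\lambda$ whose support contains inputs $x,x'$ of different classes. Under $r$,
$$
\mathcal L_\lambda(Z)\ge(\lambda-\eta(r))\,I(Z;X),
$$
while a constant encoder has value $0$. So every minimizer is independent of $X$, and the support of each of its codes contains $x$ and $x'$. By Lemma 4, every minimizer for a nearby full-support $p$ has an impure code. ∎

*Proof of Proposition 2.* If $\operatorname{supp}r$ meets two classes, Lemma 5 and the choice $U=f(X)$ give $\eta(r)\ge u$. Thus $\lambda_+\ge u$.

Let $\lambda>\lambda_\times$, and let $x_0$ be an input whose level-$\lambda_\times$ contagion leaves its class. Take a minimizer for a full-support $p$, and a code with $x_0\in S_z$. By Lemma 2 and induction, $S_z$ contains the whole contagion, so $z$ is impure. Lemma 1 gives $\lambda_+\le\lambda$. Thus $\lambda_+\le\lambda_\times$.

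Now let $x$ attain $u$. In case 1, $\nu(x\mid\{x'\})=u$ for any $x'$ in another class. In case 2, $\nu(x\mid C)=u$, where $C$ is the other class. In both cases a level-$u$ contagion from another class reaches $x$, so $\lambda_\times\le u$. ∎

*Proof of Corollary 1.* Here $\lambda_+=u=1$, and no $\lambda\ge1$ is safe. So a safe weight exists exactly when $\lambda_-<1$. By (2), $\lambda_-=1$ exactly when some nonempty union of components misses a domain. ∎

### B.3 Finitely many labels

In B.3 and B.4, $V=X$ and $p$ has full support. We first record the equation of Tishby et al. (1999), restricted to the support of each code.

**Lemma 6** (Stationarity). *For each minimizer there are numbers $c_x\ge0$ such that*
$$
\lambda\log\frac{r_z(x)}{p(x)}=c_x-\mathrm{KL}(W_x\|q_z)\qquad\text{whenever }x\in S_z.
$$

*Proof.* For $x\in S_z$, the derivative of $\Phi$ at $\mu_z$ in the direction of $x$ is
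$$
H(W_x)+\mathrm{KL}(W_x\|q_z)+\lambda\log r_z(x).
$$
Mass of $x$ can be moved in both directions between codes containing it, so this quantity is the same for all of them. This defines $c_x$. Summing $p(z)r_z(x)/p(x)$ over those codes gives
$$
1=e^{c_x/\lambda}\sum_{z:\,x\in S_z}p(z)\,e^{-\mathrm{KL}(W_x\|q_z)/\lambda}\le e^{c_x/\lambda}.\qquad∎
$$

**Lemma 7** (Growth). *Let $0\le\theta<\lambda<1$, and let $z$ be a code of a minimizer. Let $(C_j)$ be the level-$\theta$ contagion from a mode of $r_z$. Then $r_z(x)\ge(\beta w)^{\rho^j/(1-\lambda)}$ for all $x\in C_j$.*

*Proof.* By Lemma 2 and induction, $C_j\subseteq S_z$ for all $j$. Put
$$
b=\log\frac1\beta,\qquad\omega=\log\frac1w,\qquad K=\frac{\lambda b+\omega}{1-\lambda},\qquad L_j=\max_{x\in C_j}\log\frac1{r_z(x)}.
$$
Take $x\in C_{j+1}$. Write $\nu=\nu(x\mid C_j)\le\theta$ and $L=\log(1/r_z(x))$.

For $a\in N(C_j)$ we have $q_z(a)\ge we^{-L_j}$. For all other $a$ we use $q_z(a)\ge e^{-L}W_x(a)$. Since $p(x)\ge\beta$, Lemma 6 gives
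$$
\lambda(L-b)\le\mathrm{KL}(W_x\|q_z)\le\nu L+(1-\nu)(L_j+\omega).
$$
Therefore $(\lambda-\nu)L\le(1-\nu)L_j+(1-\lambda)K$, and so
$$
L+K\le\frac{1-\nu}{\lambda-\nu}\,(L_j+K)\le\rho\,(L_j+K).
$$
Finally, $L_0\le\log|\mathcal X|\le b$. Hence $L_j\le\rho^j(b+K)=\rho^j(b+\omega)/(1-\lambda)$. ∎

*Proof of Theorem 2, part 1.* Codes are pure by Theorem 1. An empirical risk minimizer is thus correct on observed codes and arbitrary on the others, which gives
$$
\mathrm R_n(s,t)=\sum_zp(z\mid t)\,\big(1-p(z\mid s)\big)^n. \tag{4}
$$
We have $p(z\mid t)\le p(z)/\beta$. For any $x\in\mathcal X_s\cap S_z$, we also have $p(z\mid s)\ge\beta\,p(z)\,r_z(x)$. The term for $z$ is therefore at most
$$
\frac{p(z)}\beta\,e^{-n\beta p(z)r_z(x)}\le\frac1{n\beta^2\,r_z(x)}. \tag{5}
$$
Choose $x\in C_T\cap\mathcal X_s$, apply Lemma 7, and sum over $z$. ∎

The next lemma shows that codes on the chain decay at the same rate $\rho$. Codes are pure, so we view $r_z$ as a law on positions. Let $i_z$ be a position that is a median of $r_z$.

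**Lemma 8** (Decay). *On the chain with $\theta<\lambda<1$, there is $j_0=j_0(\theta,\lambda)$ with the following property. For every code of every minimizer and every $j\ge j_0$, both $r_z(i\ge i_z+j)$ and $r_z(i\le i_z-j)$ are at most $\exp(-\rho^{j-j_0})$.*

*Proof.* By symmetry, consider $m_j=r_z(i\ge i_z+j)$. Then $m_1\le1/2$. Let $j\ge2$ with $m_j>0$, and put $U=\mathbf 1[i\ge i_z+j]$. Only the augmentation at $i_z+j-\frac12$ can leave $U$ undetermined. By Lemma 1 and monotonicity of $G$,
$$
(1-\lambda)H_2(m_j)\le H(U\mid A)\le(1-\theta)\,G(m_{j-1}-m_j,\ m_j).
$$
Let $\varphi(\xi)=H_2(\xi)/\xi$. Divide by $(1-\theta)m_j$ and use $(1-\lambda)/(1-\theta)=1-1/\rho$ to get
$$
\varphi(m_j/m_{j-1})\ge(1-1/\rho)\,\varphi(m_j). \tag{6}
$$
The function $\varphi$ is continuous and decreasing, with $\varphi(1)=0$ and $\log(1/\xi)\le\varphi(\xi)\le1+\log(1/\xi)$.

Write $\tau_j=\log(1/m_j)$. Since $\varphi(m_j)\ge\varphi(1/2)$, inequality (6) gives $\tau_j-\tau_{j-1}\ge c$ for some $c=c(\theta,\lambda)>0$. It also gives $1+\tau_j-\tau_{j-1}\ge(1-1/\rho)\tau_j$. With $\tau^*=\rho/(\rho-1)$, the latter rearranges to
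$$
\tau_j-\tau^*\ge\rho\,(\tau_{j-1}-\tau^*).
$$
The first bound yields $j_0$, depending only on $\theta$ and $\lambda$, such that $\tau_{j_0}\ge\tau^*+1$. The second then gives $\tau_j\ge\rho^{j-j_0}$ for $j\ge j_0$. If $m_j=0$ there is nothing to prove. ∎

*Proof of Theorem 2, part 2.* By symmetry, let the target be $\{i\le T\}$. Each domain has probability $1/2$. By Lemma 8, a target input's position differs from $i_Z$ by $o(T)$ in probability. So under the target, $(T-i_Z)/T$ converges in law to the uniform distribution on $[0,1]$. Fix $0<\varepsilon<\min(\sigma,1-\sigma)$.

First consider the codes with $T-i_z\ge(\sigma+\varepsilon)T$. By Lemma 8, their total source probability is at most
$$
2\exp\big(-\rho^{(\sigma+\varepsilon)T-j_0}\big)=o(1/n).
$$
By (4), $\liminf\mathrm R_n(s,t)\ge1-\sigma-\varepsilon$.

Next consider the codes with $0\le T-i_z\le(\sigma-\varepsilon)T$. A mode of $r_z$ has mass at least $1/(2T)$, so by Lemma 8 it lies within $o(T)$ of $i_z$, uniformly in $z$. For large $T$, its contagion meets the source within $(\sigma-\varepsilon/2)T$ rounds. Here $\beta=1/(4T)$, and $w$ is constant. By (5) and Lemma 7, these codes contribute to (4) at most
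$$
\frac{(4T)^3}{n}\exp\Big(O(\log T)\,\rho^{(\sigma-\varepsilon/2)T}\Big)\longrightarrow0.
$$
Thus $\limsup\mathrm R_n(s,t)\le1-\sigma+\varepsilon$. Let $\varepsilon\downarrow0$. ∎

### B.4 Noise and vanishing weights

*Proof of Proposition 3.* Pass to any subsequence along which the encoders converge. The limit is a minimizer for $W$, so its codes are pure and have positive probability in every source. At each such code, and in each source, predicting its class is strictly better than any other prediction. These finitely many strict inequalities persist for large $k$. The remaining values of $Z_k$ have vanishing probability. So the IDG risks converge to that of the limit, which is the Bayes risk. ∎

*Proof of Theorem 3.* Take any sequence $\lambda\downarrow0$. It suffices to prove the claims along a subsequence. We may therefore assume that the set of codes is fixed and that each $r_z$ converges.

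**Each code concentrates on one augmentation distribution.** Lemma 1 with $U=X$ gives $I(X;A)\le\lambda\log|\mathcal X|$ under $r_z$. So $I(X;A)=0$ under the limit of $r_z$, and all inputs in the support of that limit have the same $W_x$. Choose one of them and call it $x_z$. Then $q_z\to W_{x_z}$.

**The constants $c_x$ vanish.** The posteriors average to $p$. So for each $x$ some code has $r_z(x)\ge p(x)$, and we may assume that this code is fixed. For it, $q_z\to W_x$. By Lemma 6,
$$
0\le c_x\le\lambda\log\frac1{p(x)}+\mathrm{KL}(W_x\|q_z)\longrightarrow0.
$$

**Posterior exponents.** With $\log0=-\infty$, we claim that for all $x$ and $z$,
$$
\lambda\log r_z(x)\longrightarrow-\mathrm{KL}(W_x\|W_{x_z}). \tag{7}
$$
If the divergence is finite, then eventually $\nu(x\mid S_z)=0$. Lemma 2 gives $x\in S_z$, and Lemma 6 gives (7). If the divergence is infinite, then $\mathrm{KL}(W_x\|q_z)\to\infty$. At each step either $r_z(x)=0$ or Lemma 6 applies, so (7) holds again.

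**Source predictions.** Predicting $y$ at $z$ contributes
$$
p(z)\sum_{x\in\mathcal X_s}r_z(x)\,\frac{p(x\mid s)}{p(x)}\,\Pr(Y\ne y\mid x,s)
$$
to the source risk. Suppose $\Delta_s(x_z)<\infty$. Subtract the contribution of $g_s(x_z)$ from that of any other label. The terms of the nearest neighbors have fixed positive coefficients, because their unique optimal prediction is $g_s(x_z)$. By (7), all other terms are exponentially smaller. So eventually every source risk minimizer predicts $g_s(x_z)$ at $z$.

**Target predictions.** By (7), $p(z\mid x)\le r_z(x)/p(x)\to0$ unless $W_{x_z}=W_x$. Also, $\Delta_s(x)$ and $g_s(x)$ depend on $x$ only through $W_x$. So if $\Delta_s(x)<\infty$, the prediction on $x$ equals $g_s(x)$ with probability tending to one, uniformly over source risk minimizers. This proves the limit formula and the sufficiency claim.

**Necessity.** The excess IDG risk is a sum of nonnegative contributions from sources, targets and inputs. Every input lies in some target, and every source–target pair has positive probability. So if some $g_s(x)\ne f(x)$, the excess stays bounded away from zero.

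Suppose instead that $\Delta_s(x)=\infty$. The set $S=\{x':\operatorname{supp}W_{x'}\subseteq\operatorname{supp}W_x\}$ misses $\mathcal X_s$, and every input outside $S$ has novelty at least $w$ given $S$. For codes with $W_{x_z}=W_x$ we have $r_z(\mathcal X\setminus S)\to0$, while $e^{-\lambda/(w-\lambda)}\to1$. By Lemma 3, eventually $S_z\subseteq S$. A source risk minimizer may then predict a label other than $f(x)$ on all these codes. The excess again stays bounded away from zero. ∎

### B.5 Other bottlenecks

*Proof of Theorem 4.* Here $V=D$. We first show that inputs $x,x'\in S_z$ from the same domain have $W_x=W_{x'}$. Split $r_z$ into the equally likely posteriors $r_z\pm\varepsilon(\delta_x-\delta_{x'})$, with $\varepsilon>0$ small, and let $U$ be the sign. Then $I(U;D)=0$, so Lemma 1 gives $I(U;A)=0$. This forces $W_x=W_{x'}$.

**Sufficiency.** Let $\lambda^D_-<\lambda<\lambda^D_+$. Suppose $S_z$ misses $\mathcal X_d$, and take $x\in S_z$. Some $x'\in\mathcal X_d$ has
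$$
\nu(x'\mid S_z)\le\nu(x'\mid\{x\})\le\lambda^D_-<\lambda,
$$
which contradicts Lemma 2. So supports match.

For purity, fix $x\in S_z$ and consider the inputs of $S_z$ outside its class. By the first paragraph and Bayes preservation, none of them lies in the domain of $x$. Keeping one of them per domain does not change the set of augmentations they can produce. So Lemma 5 applies with $c=\lambda^D_+$. Together with Lemma 1, it gives
$$
\lambda^D_+\,H(f(X))\le I(f(X);A)\le\lambda\,H(f(X))\qquad\text{for }X\sim r_z.
$$
Hence $H(f(X))=0$, and $z$ is pure.

**Necessity for two domains.** Let $\lambda<\nu:=\lambda^D_-$. Some input $x$ has $\nu(x'\mid\{x\})\ge\nu$ for all $x'$ in the other domain. Let $S$ consist of the inputs in the domain of $x$ whose augmentation distribution is $W_x$. Choose a full-support $p$ with $p(x)>1-e^{-\lambda/(\nu-\lambda)}$. Every minimizer has a code with $r_z(x)\ge p(x)$. By the first paragraph, $S_z\setminus S$ lies in the other domain. Lemma 3 then gives $S_z\subseteq S$, so support match fails.

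Now let $\lambda>\lambda^D_+$. There are $x,x'$ differing in both class and domain with $\nu(x\mid\{x'\})<\lambda$. Under the uniform law on $\{x,x'\}$, Lemma 2 shows that every code of a minimizer that contains $x'$ also contains $x$. By Lemma 4, every minimizer for a nearby full-support $p$ has an impure code. ∎

*Proof of Proposition 4.* For $\lambda\ge1$ a constant encoder is a minimizer, so let $\lambda<1$. Consider the uniform law on $(0,1)$ and $(0,3)$. A deterministic encoder has objective $(\lambda-1)\log2<0$ if it separates these two inputs, and $0$ otherwise. There are finitely many deterministic encoders, so for a nearby full-support $p$ every minimizer separates them.

Let $z$ be the code of $(0,1)$, and let $P=\{(0,1),(0,2)\}$. Since $(0,3)\notin S_z$, the sets $S_z\cap P$ and $S_z\setminus P$ produce disjoint sets of augmentations. If both were nonempty, giving them separate codes would lower the objective by $(1-\lambda)\,p(z)\,H_2(r_z(P))>0$. An unused value is available for this, because $|\mathcal Z|\ge|\mathcal X|$. Hence $S_z\subseteq P$, and this code misses the second domain. ∎
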